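\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\pen}{pen}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmin}{\lambda_{min}}

\title{\bf Identifying a System from Similar Time-Varying Data:\\
The Price of Learning the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xin, Ye, Chiu and Sundaram bounded the error of weighted least squares when
rollouts of a linear system are pooled with rollouts of a similar,
time-varying system. Their bound holds for weights fixed in advance, although
good weights depend on the unknown dynamics. We sharpen their bound and show
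that the weights can be learned. Let $d$ be the total number of states and
inputs and $T$ the rollout length. Our estimator has at most three times the
spectral norm error of the best weight sequence with $s$ constant pieces, plus
the statistical error of a problem of dimension $\min\{d,s\log(e(d+T)/s)\}$.
This holds for all $s$ at once, with no assumption on stability, conditioning
or similarity. A lower bound shows that this dimension is optimal up to a
universal constant. For unrestricted weights it is of order $T\log(1+d/T)$.
For well-conditioned true systems we also remove the requirement of order $d$
true rollouts: one rollout of length of order $s\log(d+T)$ is enough.
\end{abstract}

\section{Introduction}

System identification builds a model of a dynamical system from its recorded
inputs and states, and finite sample theory asks how accurate this model is
for a given amount of data. When all data come from the system of interest,
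guarantees are available both for one long trajectory \cite{simchowitz} and
for many independent rollouts \cite{dean,tu,zhou}.

Such data are often scarce, while data from a simulator or a related plant are
plentiful. Xin, Ye, Chiu and Sundaram \cite{xin22} combine $N_r$ true rollouts
with $N_p$ rollouts of a time-varying auxiliary system, giving weight $q_k$ to
the auxiliary samples at time $k$. Their main theorem bounds the error by a
noise term and a model difference term. It has three limitations: the noise
term does not decrease with the rollout length $T$, the number $N_r$ must
exceed the dimension $d$, and the $T$ weights must be fixed before the data
are seen. The sequel \cite{xin23} removes the first limitation for a
time-invariant auxiliary system with a single weight. It also covers
sub-Gaussian noise and few long rollouts. Its main bound still needs order $d$
true samples, and its rule for choosing the weight needs a prior bound on the
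model difference. For static regression with one source, minimax estimators
under such a prior bound appear in \cite{lei,zhang}.

The closest work on learning weights concerns independent data. Mansour et al.\
\cite{mansour} select a mixture of $T$ sources using $N$ target samples. For
bounded losses, they show that the price in excess risk is $\sqrt{T/N}$ up to
logarithms. Related results include optimal aggregation rates \cite{tsybakov},
the cost of unknown source biases \cite{chakraborty}, and pseudo-dimension
bounds for hyperparameter tuning \cite{balcan,nguyen}. These results do not
control the spectral norm error of an identified system. Moreover, the
argument of \cite{mansour} uses a fixed grid of weights. That does not suffice
here, since the relevant scales of the weights depend on state covariances
that can be arbitrarily ill conditioned.

This paper addresses all three limitations in the model of \cite{xin22}.
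Theorem~\ref{thm:main} gives data-driven weights that compete with the best
weights in hindsight, and that also satisfy a sharper form of the bound of
\cite{xin22} at any weights proposed by the user. Theorem~\ref{thm:few} treats
the case of few true samples. Theorem~\ref{thm:lower} shows that the price we
pay for learning the weights is optimal. This price is not a parameter count:
even a bounded number of weights costs as much as $\log d$ parameters.

Our selection rule follows the minimum distance method of Yatracos
\cite{yatracos,devroye}, with penalties in the manner of \cite{gl}. The main
new ingredients are a sharp entropy bound for the top singular vectors of
differences of weighted least squares estimates, valid for every data set, and
a family of auxiliary systems that makes the resulting price unavoidable. The
entropy bound uses the classical method of counting sign patterns through
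critical points \cite{milnor,warren}, together with the multihomogeneous
B\'ezout theorem. The latter was used in a related way for the central path of
linear programming in \cite{dedieu}.

\section{Mathematical notation and terminology}

The transpose is written $*$, the Euclidean and spectral norms $\|\cdot\|$,
the smallest eigenvalue $\lmin$, and the standard basis vectors
$\mathbf e_j$. We set $a_+=\max\{a,0\}$. The letters $C,c$ denote positive
universal constants that may change from line to line. An $\epsilon$-net of a
set is a subset within distance $\epsilon$ of each of its points. Sums over
$k$ run from $0$ to $T-1$. Throughout, $n,p\ge1$, $d=n+p$,
$\delta\in(0,1/8]$ and $N_0=8d+16\log\frac{2T}{\delta}$.

\section{Problem formulation and algorithm}

The true and auxiliary systems are
\[
\bar x_{k+1}=\bar A\bar x_k+\bar B\bar u_k+\bar w_k,\qquad
\hat x_{k+1}=\hat A_k\hat x_k+\hat B_k\hat u_k+\hat w_k,
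\]
with states in $\R^n$ and inputs in $\R^p$. The initial states, inputs and
noises are independent centered isotropic Gaussian vectors with positive
variances $\sigma_{\bar x}^2,\sigma_{\bar u}^2,\sigma_{\bar w}^2$ and
$\sigma_{\hat x}^2,\sigma_{\hat u}^2,\sigma_{\hat w}^2$. We observe the states
and inputs of $N_r$ true and $N_p$ auxiliary independent rollouts of length
$T$. Put $\Theta=[\bar A\ \bar B]$ and
$\delta_{\Theta_k}=[\hat A_k\ \hat B_k]-\Theta$. The regressors
$\bar z_k=(\bar x_k;\bar u_k)$ and $\hat z_k=(\hat x_k;\hat u_k)$ have
covariances $\bar\Sigma_k\succ0$ and $\hat\Sigma_k\succ0$.

For weights $q\in\R_{\ge0}^T$, define
\begin{gather*}
\bar\Gamma=N_r\sum_k\bar\Sigma_k,\qquad \hat\Gamma_k=N_p\hat\Sigma_k,\qquad
\Gamma(q)=\bar\Gamma+\sum_kq_k\hat\Gamma_k,\qquad \lambda(q)=\lmin(\Gamma(q)),\\
V(q)=\sigma_{\bar w}^2\bar\Gamma+\sigma_{\hat w}^2\sum_kq_k^2\hat\Gamma_k,\qquad
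\nu(q)=\|\Gamma(q)^{-1/2}V(q)\Gamma(q)^{-1/2}\|.
\end{gather*}
Theorem 1 of \cite{xin22} assumes
$\min\{N_r,N_p\}\ge\max\{N_0,(4n+2p)\log\frac T\delta\}$. For fixed $q$, it
bounds the errors in $\bar A$ and $\bar B$, with probability at least
$1-4\delta$, by
\[
R_{\rm old}(q)=
\frac{c_0\big(\sqrt{N_r}\sigma_{\bar w}\sum_k\|\bar\Sigma_k\|^{1/2}
+\sqrt{N_p}\sigma_{\hat w}\sum_kq_k\|\hat\Sigma_k\|^{1/2}\big)
+9\sum_kq_k\|\delta_{\Theta_k}\|\|\hat\Gamma_k\|}{\lambda(q)},
\]
where $c_0=16\sqrt{(2n+p)\log(9T/\delta)}$. We will replace it by
\begin{equation}\label{eq:R}
R(q)=\underbrace{\sqrt{\frac{\nu(q)(d+\log\frac1\delta)}{\lambda(q)}}}_{\text{noise}}
+\underbrace{\min\Bigg\{\frac{\sum_kq_k\|\delta_{\Theta_k}\|\|\hat\Gamma_k\|}{\lambda(q)},\
\sqrt{\frac{\|\sum_kq_k\delta_{\Theta_k}\hat\Gamma_k\delta_{\Theta_k}^*\|}{\lambda(q)}}
\Bigg\}}_{\text{model difference}}.
\end{equation}
Since $\nu(q)\le\|V(q)\|/\lambda(q)$ and the square root is subadditive,
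$R(q)\le R_{\rm old}(q)$ always. Note also that
$\nu(q)\le\max\{\sigma_{\bar w}^2,\sigma_{\hat w}^2\max_kq_k\}$. For
$q\neq0$, let $R_{\rm aux}(q)$ be \eqref{eq:R} with $\bar\Gamma$ replaced by
$0$ throughout.

Let $s(q)$ be the number of maximal runs of equal consecutive entries of $q$,
or $d$ if that number exceeds $d$. Thus $1\le s(q)\le\bar s:=\min\{T,d\}$.
The price of learning the weights will be
\begin{equation}\label{eq:rho}
\rho(s)=\sigma_{\bar w}\sqrt{\frac{\psi(s)+\log\frac1\delta}{\lmin(\bar\Gamma)}},
\qquad\text{where}\quad
\psi(s)=\min\Big\{d,\ s\log\frac{e(d+T)}{s}\Big\}.
\end{equation}
On $[1,\bar s]$ the function $\psi$ is nondecreasing and $\psi(s)\ge s$.
Moreover, $\psi(\bar s)$ is within constant factors of $T\log(1+d/T)$.

\paragraph{Candidates.}
The \emph{training data} are all auxiliary rollouts and $\lfloor N_r/2\rfloor$
true rollouts. The other true rollouts are the \emph{validation data}. Let
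$Z,X,W$ have as columns the training regressors, next states and noises. Let
$Q$ be diagonal, with entry $1$ for a true sample and $q_k$ for an auxiliary
sample at time $k$. The weighted least squares estimate and its error are
\[
\Theta(q)=P(q)S(q)^{-1},\quad P(q)=XQZ^*,\quad S(q)=ZQZ^*,\quad
\err(q)=\|\Theta(q)-\Theta\|.
\]
Only weights with $S(q)\succ0$ are considered. Both $P$ and $S$ are affine in
$q$. Write $\bar S_k$ and $\hat S_k$ for the Gram matrices of the true and
auxiliary training regressors at time $k$, and $\bar S=\sum_k\bar S_k$.

The user may propose any deterministic weights $q^0$, for example $q^0=0$.
For $1\le s\le\bar s$, let $\mathcal Q_s$ consist of $q^0$ and all rational
weights with $s(q)\le s$. Rationality serves only to make all choices below
measurable.

\paragraph{Test directions.}
Take $q,q'\in\mathcal Q_s$ with $D=\Theta(q)-\Theta(q')\ne0$. Let $\Pi$ be the
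orthogonal projector onto the top eigenspace of
$H=\left[\begin{smallmatrix}0&D\\D^*&0\end{smallmatrix}\right]$, let $j$ be
the first index with $\Pi\mathbf e_j\ne0$, and put
$(u;v)=\sqrt2\,\Pi\mathbf e_j/\|\Pi\mathbf e_j\|$. Then $u,v$ are unit
vectors with $D^*u=\|D\|v$. Let $\mathcal F_s$ be the set of these pairs, and
let $\mathcal U_s,\mathcal V_s$ be the sets of their first and second
components. The seminorm $|M|_s=\sup_{(u,v)\in\mathcal F_s}|u^*Mv|$ satisfies
\begin{equation}\label{eq:norming}
|M|_s\le\|M\|,\qquad
|\Theta(q)-\Theta(q')|_s=\|\Theta(q)-\Theta(q')\|\quad(q,q'\in\mathcal Q_s).
\end{equation}

Let $\check Z_k,\check X_k,\check W_k$ collect the validation regressors, next
states and noises at time $k$, and let $\check S_k=\check Z_k\check Z_k^*$.
Algorithm~\ref{alg} uses the data, $q^0$, $\delta$, $\sigma_{\bar w}$, and a
universal constant $C_0$ fixed in Proposition~\ref{prop:valid}.

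\begin{algorithm}[H]
\caption{System Identification with Learned Weights}\label{alg}
\begin{algorithmic}[1]
\State Form $Y=\sum_k\check X_k\check Z_k^*\check S_k^{-1}\bar S_k\bar S^{-1}$.
\State Set $\xi_s=C_0\sigma_{\bar w}\sqrt{(\psi(s)+\log\frac1\delta)/\lmin(\bar S)}$.
Set $\pen(q^0)=0$, and $\pen(q)=\xi_{s(q)}$ for $q\ne q^0$.
\State Define $J(q)=\max_{s\le\bar s}\big(|\Theta(q)-Y|_s-\xi_s\big)_++2\pen(q)$.
\State Let $\tilde q$ be the first element of $\mathcal Q_{\bar s}$, in a fixed
enumeration, with
$J(\tilde q)\le\min\{J(q^0),\ \inf_{\mathcal Q_{\bar s}}J+\xi_1\}$.
\State Return $\Theta(\tilde q)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The matrix $Y$ averages the least squares estimates from the individual time
steps. Its coefficients come from the training data. This makes $Y-\Theta$ a
sum of martingale differences, so that its error in a fixed direction carries
no dimension factor.
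\end{remark}

\section{Analysis of the System Identification Error}

We first bound $\err(q)$ for fixed $q$, then the size of $\mathcal F_s$, and
then the validation error along $\mathcal F_s$.

\subsection{Intermediate Results}

We use three standard Gaussian facts.

\begin{lemma}\label{lem:gauss}
Let $x>0$.
\begin{enumerate}
\item[(a)] If $z_1,\dots,z_N\sim\mathcal N(0,I_d)$ are independent, then with
probability at least $1-2e^{-x}$ the square roots of all eigenvalues of
$\sum_iz_iz_i^*$ are within $\sqrt d+\sqrt{2x}$ of $\sqrt N$.
\item[(b)] If $\zeta_k$ is $\mathcal N(0,v_k)$ given the past, with $v_k$
predictable, then for each constant $v>0$,
$\Pr(|\sum_k\zeta_k|>\sqrt{2vx},\ \sum_kv_k\le v)\le2e^{-x}$.
\item[(c)] If $f,g\in\R^K$ are centered and jointly Gaussian, each with
covariance $\preceq I_K$, then with probability at least $1-4e^{-x}$,
$|f^*g-\mathbb Ef^*g|\le4\sqrt{Kx}+4x$.
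\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is \cite[Corollary 5.35]{vershynin}. Part (b) is Markov's inequality
for the mean one variable $\exp(t\sum\zeta_k-t^2\sum v_k/2)$ at
$t=\pm\sqrt{2x/v}$. For (c), write $f^*g=\|(f+g)/2\|^2-\|(f-g)/2\|^2$. Both
vectors have covariance $\preceq I_K$. By \cite[Lemma 1]{laurent}, each
squared norm is within $2\sqrt{Kx}+2x$ of its mean with probability at least
$1-2e^{-x}$.
\end{proof}

\begin{proposition}\label{prop:gram}
Let $N\ge N_0$. Consider $N'\in[\lfloor N/2\rfloor,N]$ rollouts of either
system, with regressor covariances $\Sigma_k$ and Gram matrices $S_k$. With
probability at least $1-\delta$,
\begin{equation}\label{eq:gram}
\tfrac1{30}N\Sigma_k\preceq S_k\preceq\tfrac94N\Sigma_k\qquad\text{for all }k.
\end{equation}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:gauss}(a) to the whitened regressors at each time, with
$x=\log(2T/\delta)$. We have $(\sqrt d+\sqrt{2x})^2\le2d+4x\le N/4$. Also
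$N'\ge0.48N$, because $N\ge25$. Finally, $(\sqrt{0.48}-\frac12)^2>\frac1{30}$.
\end{proof}

Let $\mathcal E$ be the event that \eqref{eq:gram} holds for the auxiliary
rollouts with $N=N_p$, and for both halves of the true rollouts with $N=N_r$.
If $\min\{N_r,N_p\}\ge N_0$, then $\Pr(\mathcal E)\ge1-3\delta$.

\begin{proposition}\label{prop:fixed}
For each fixed $q$, we have $\Pr(\mathcal E,\ \err(q)>CR(q))\le\delta/3$. The
same holds for the estimate of \cite{xin22}, which uses all true rollouts. It
also holds, with $R_{\rm aux}$ in place of $R$, for the estimate that uses no
true rollouts. In these two cases $\mathcal E$ stands for \eqref{eq:gram} on
the rollouts used.
\end{proposition}
\begin{proof}
We omit the argument $q$. Write $X=\Theta Z+W+\Delta$, where the column of
$\Delta$ is $\delta_{\Theta_k}\hat z_k$ for an auxiliary sample at time $k$
and is zero for a true sample. The estimation error is the matrix
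$WQZ^*S^{-1}+\Delta QZ^*S^{-1}$, and $S\succeq\Gamma/30$ on $\mathcal E$.

Let $\Xi=WQZ^*\Gamma^{-1/2}$ and fix unit vectors $a,b$. Grouped by time, the
terms of $a^*\Xi b$ are conditionally centered Gaussian. Their conditional
variances sum to
\[
b^*\Gamma^{-1/2}\Big(\sigma_{\bar w}^2\bar S
+\sigma_{\hat w}^2\sum_kq_k^2\hat S_k\Big)\Gamma^{-1/2}b,
\]
which is at most $\frac94\nu$ on $\mathcal E$. The norm $\|\Xi\|$ is at most
twice the maximum of $|a^*\Xi b|$ over $\frac14$-nets of the two spheres, of
sizes at most $9^n$ and $9^d$. By Lemma~\ref{lem:gauss}(b), outside an event of
probability $\delta/3$, we have $\|\Xi\|\le C\sqrt{\nu(d+\log(1/\delta))}$ on
$\mathcal E$. Since $\|\Gamma^{1/2}S^{-1}\|\le30/\sqrt\lambda$, this gives the
noise term.

For the model difference, we have both
\begin{align*}
\|\Delta QZ^*S^{-1}\|&\le\|S^{-1}\|\sum_kq_k\|\delta_{\Theta_k}\|\|\hat S_k\|,\\
\|\Delta QZ^*S^{-1}\|&\le\|\Delta Q^{1/2}\|\,\|Q^{1/2}Z^*S^{-1}\|
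=\Big\|\sum_kq_k\delta_{\Theta_k}\hat S_k\delta_{\Theta_k}^*\Big\|^{1/2}\|S^{-1}\|^{1/2}.
\end{align*}
Now apply \eqref{eq:gram}. The two variants have the same proof.
\end{proof}

To bound the size of $\mathcal F_s$, we use the following case of the
multihomogeneous B\'ezout theorem \cite{morgan}.

\begin{lemma}\label{lem:bezout}
Consider $m+h$ polynomial equations in $(x,y)\in\mathbb C^m\times\mathbb C^h$,
the $i$th of degree at most $a_i$ in $x$ and at most $b_i$ in $y$. The number
of isolated solutions is at most the coefficient of $\alpha^m\beta^h$ in
$\prod_i(a_i\alpha+b_i\beta)$.
\end{lemma}

\begin{proposition}\label{prop:pencil}
Let $M(x)=M_0+\sum_{j=1}^mx_jM_j\in\R^{L\times L}$, let $f\in\R^L$, and let
$G$ be a matrix with $L$ columns. Let $\mathcal W$ be the closure of the set
of unit vectors $GM(x)^{-1}f/\|GM(x)^{-1}f\|$, over all $x\in\R^m$ where this
is defined. If $K$ points of $\mathcal W$ have pairwise distances greater than
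$\epsilon\in(0,1]$, then
\[
\log K\le Cm\log\frac{2(1+L/m)}{\epsilon}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: sign patterns.} Fix $g_1,\dots,g_N\in\R^L$ with $N\ge m$. Call
$\varsigma\in\{\pm1\}^N$ realized if there is an $x$ with $M(x)$ invertible and
$\varsigma_ig_i^*M(x)^{-1}f>0$ for all $i$. We claim that the number of
realized patterns is at most
\begin{equation}\label{eq:patterns}
\Big(8e^2\,\frac Nm\Big(1+\frac Lm\Big)\Big)^m.
\end{equation}
Fix one witness $x$ for each realized pattern. The witnesses show that, for
all $f'$ near $f$ and all small $\tau\in\R_{>0}^N$, the sets
\[
\mathcal K_\varsigma=\{(x,w):M(x)w=f',\ \varsigma_ig_i^*w\ge\tau_i\text{ for all }i\}
\]
are nonempty for all realized $\varsigma$. They are closed and pairwise
disjoint. For each $I\subseteq\{1,\dots,N\}$ and each choice of signs on $I$,
define the polynomial maps
\[
F(x,w)=\big(M(x)w,\ (\varsigma_ig_i^*w)_{i\in I}\big),\qquad
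\Phi(x,w,y)=\big(F(x,w),\ (x,w)+F'(x,w)^*y\big),
\]
where $F'$ is the Jacobian and $y\in\R^{L+|I|}$. The map $\Phi$ sends
$\R^{m+2L+|I|}$ to itself. There are finitely many such maps. By Sard's
theorem we can therefore choose $f',\tau$ as above and a point $(x^0,w^0)$ so
that $(f',\tau_I)$ is a regular value of every $F$, and $(f',\tau_I,x^0,w^0)$
is a regular value of every $\Phi$.

In each $\mathcal K_\varsigma$ take a point nearest to $(x^0,w^0)$, and let $I$
index its active inequalities. At this point $F'$ is onto. Hence $|I|\le m$,
and there is a Lagrange multiplier $y$ with
$\Phi(x,w,y)=(f',\tau_I,x^0,w^0)$. This solution has a nonsingular Jacobian,
so it is isolated among complex solutions.

Group the unknowns as $x$ and $(w,y)$. The $m$ stationarity equations for $x$
read $x_j+y_{1:L}^*M_jw=x_j^0$, and have degrees at most $(1,2)$. The other
$2L+|I|$ equations have degrees at most $(1,1)$. By Lemma~\ref{lem:bezout},
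the number of isolated solutions is at most
\[
2^m\binom{2L+2m}{m}\le\big(4e(1+L/m)\big)^m.
\]
There are at most $(2eN/m)^m$ choices of $I$ with $|I|\le m$ and of its signs.
Different patterns give different points $(x,w)$, so \eqref{eq:patterns}
follows.

\emph{Step 2: packing.} We use the sampling argument of Dudley \cite{dudley}.
After a small perturbation, the $K$ points lie in the set whose closure is
$\mathcal W$. A hyperplane with standard Gaussian normal separates two of them
with probability at least $\epsilon/\pi$. Draw
$N=m+\lceil2\pi\epsilon^{-1}\log K\rceil$ independent normals $\gamma_i$. Since
$\binom K2e^{-N\epsilon/\pi}<1$, some draw gives the points $K$ distinct strict
sign patterns. Apply \eqref{eq:patterns} with $g_i=G^*\gamma_i$. With
$t=(\log K)/m$, we have $N/m\le2\pi(1+t)/\epsilon$, and so
\[
t\le\log\big(16\pi e^2(1+L/m)/\epsilon\big)+\log(1+t).
\]
The result follows from $\log(1+t)\le(1+t)/2$.
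\end{proof}

Warren's bound \cite{warren} with Cramer's rule would give $L$ in place of
$1+L/m$. The factor $1/m$ is what makes our upper and lower bounds match over
the whole range of $s$.

\begin{proposition}\label{prop:entropy}
For every realization of the training data, every $s\le\bar s$ and every
$\epsilon\in(0,1]$, the sets $\mathcal U_s$ and $\mathcal V_s$ have
$\epsilon$-nets of size at most $(2/\epsilon)^{C\psi(s)}$.
\end{proposition}
\begin{proof}
A volume comparison gives the bound $(3/\epsilon)^d$, which settles the case
$\psi(s)=d$. Otherwise $s<d$. Then $\mathcal Q_s$ lies in a union of
$1+\binom{T-1}{s-1}$ linear subspaces of dimension $s$. Fix two of them,
containing $q$ and $q'$, and fix the index $j\le n+d$ in the definition of
$(u,v)$. Since
\[
\Pi\mathbf e_j=\lim_{t\downarrow\|D\|}(t-\|D\|)(tI-H)^{-1}\mathbf e_j,
\]
the vector $(u;v)/\sqrt2$ is a limit of normalizations of
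$(a;b)=(tI-H)^{-1}\mathbf e_j$. Write $\mathbf e_j=(f_1;f_2)$. Then $(a;b)$ is
part of the unique solution of the square linear system
\begin{align*}
ta-P(q)y_1+P(q')y_2&=f_1,& S(q)y_1&=b,& S(q)y_3&=P(q)^*a,\\
tb-y_3+y_4&=f_2,& S(q')y_2&=b,& S(q')y_4&=P(q')^*a.
\end{align*}
This system has $L=n+5d$ unknowns, and its matrix is affine in the $m=2s+1$
parameters describing $(q,q',t)$. Apply Proposition~\ref{prop:pencil} to a
maximal set with pairwise distances greater than $\epsilon/\sqrt2$, and take
the union over the subspaces and $j$. The logarithm of the size of the
resulting nets is at most
\[
\log(2d)+2\log\big(1+(eT/s)^s\big)+Cs\log\frac{8d}{s\epsilon}
\le Cs\log\frac{e(d+T)}s\,\log\frac2\epsilon.\qedhere
\]
\end{proof}

The next lemma is a standard chaining bound, in the form we need.

\begin{lemma}\label{lem:chain}
Let $\mathcal U,\mathcal V$ be countable sets of unit vectors having
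$\epsilon$-nets of size at most $(2/\epsilon)^h$ for all $\epsilon\in(0,1]$,
where $h\ge1$. Suppose that a random matrix $\Xi$ and an event $\mathcal G$
satisfy $\Pr(\mathcal G,\ |a^*\Xi b|>\alpha\sqrt x+\beta x)\le4e^{-x}$ for all
unit vectors $a,b$ and all $x>0$. Then for all $x>0$,
\[
\Pr\Big(\mathcal G,\ \sup_{u\in\mathcal U,v\in\mathcal V}|u^*\Xi v|
>C\big(\alpha\sqrt{h+x}+\beta(h+x)\big)\Big)\le e^{-x}.
\]
\end{lemma}
\begin{proof}
Let $u_i$ be a point nearest to $u$ in the $2^{-i}$-net, and let $u_0=0$. Then
$u=\sum_{i\ge1}a_i$, where $a_i=u_i-u_{i-1}$ has norm at most $3\cdot2^{-i}$
and takes at most $e^{3hi}$ values. Decompose $v=\sum_{j\geq1}b_j$ in the same
way, and put $x_{ij}=x+1+4h(i+j)$. Outside an event of probability at most
$\sum_{i,j}4e^{3h(i+j)-x_{ij}}\le e^{-x}$, all the inequalities
$|a_i^*\Xi b_j|\le9\cdot2^{-i-j}(\alpha\sqrt{x_{ij}}+\beta x_{ij})$ hold on
$\mathcal G$. Sum them over $i$ and $j$.
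\end{proof}

\begin{proposition}\label{prop:valid}
Let $\min\{N_r,N_p\}\ge N_0$. For a large enough universal constant $C_0$,
\[
\Pr\big(\mathcal E,\ |Y-\Theta|_s>\xi_s\text{ for some }s\le\bar s\big)\le\delta/3.
\]
\end{proposition}
\begin{proof}
Condition on the training data, which fixes $\bar S_k$ and $\mathcal F_s$.
Since $\sum_k\bar S_k\bar S^{-1}=I_d$,
\[
Y-\Theta=\sum_k\check W_k\check Z_k^*\check S_k^{-1}\bar S_k\bar S^{-1}.
\]
The event $\mathcal G=\{\check S_k\succeq\bar S_k/68\text{ for all }k\}$
contains $\mathcal E$. For unit vectors $a,b$, the terms of $a^*(Y-\Theta)b$
are conditionally centered Gaussian. On $\mathcal G$ their conditional
variances sum to
\[
\sigma_{\bar w}^2\sum_kb^*\bar S^{-1}\bar S_k\check S_k^{-1}\bar S_k\bar S^{-1}b
\le68\sigma_{\bar w}^2\,b^*\bar S^{-1}b\le\frac{68\sigma_{\bar w}^2}{\lmin(\bar S)}.
\]
By Lemma~\ref{lem:gauss}(b) and Proposition~\ref{prop:entropy}, we may apply
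Lemma~\ref{lem:chain} with $\alpha^2=136\sigma_{\bar w}^2/\lmin(\bar S)$,
$\beta=0$, $h=C\psi(s)$ and $x=\log(3\cdot2^s/\delta)$. Since $s\le\psi(s)$,
we have $h+x\le C(\psi(s)+\log(1/\delta))$. Sum the failure probabilities over
$s$.
\end{proof}

\subsection{Main Results and Insights}

Our main theorem needs only the first of the two sample size conditions of
\cite{xin22}.

\begin{theorem}\label{thm:main}
Let $\min\{N_r,N_p\}\ge N_0$ and fix $q^0$. With probability at least
$1-4\delta$, the output of Algorithm~\ref{alg} satisfies both
\begin{align}
\err(\tilde q)&\le\min\Big\{3\err(q^0),\
\inf_{q\in\R_{\ge0}^T}\big[3\err(q)+C\rho(s(q))\big]\Big\},\label{eq:main1}\\
\err(\tilde q)&\le C\min\Big\{R(q^0),\
\inf_{q\in\R_{\ge0}^T}\big[R(q)+\rho(s(q))\big]\Big\}.\label{eq:main2}
\end{align}
\end{theorem}
\begin{proof}
Let $q\ne q'$ belong to $\mathcal Q_{\bar s}$. Let $s$ be the largest value of
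$s(\cdot)$ on $\{q,q'\}\setminus\{q^0\}$. Then $q,q'\in\mathcal Q_s$ and
$\xi_s\le\pen(q)+\pen(q')$. By \eqref{eq:norming},
\[
\|\Theta(q)-\Theta(q')\|\le|\Theta(q)-Y|_s+|\Theta(q')-Y|_s\le J(q)+J(q').
\]
Hence $\err(\tilde q)\le\err(q)+J(q)+J(\tilde q)$ for every
$q\in\mathcal Q_{\bar s}$.

By Propositions~\ref{prop:gram} and~\ref{prop:valid}, with probability at
least $1-3\delta-\delta/3$, the event $\mathcal E$ holds and
$|Y-\Theta|_s\le\xi_s$ for all $s$. In that case
$J(q)\le\err(q)+2\pen(q)$ for all $q\in\mathcal Q_{\bar s}$. The choice of
$\tilde q$ then gives
\[
\err(\tilde q)\le3\err(q^0),\qquad
\err(\tilde q)\le\err(q)+2J(q)+\xi_1\le3\err(q)+5\xi_{s(q)}.
\]
On $\mathcal E$ we have $\xi_s\le C\rho(s)$. Every weight vector is a limit of
rational ones with no more runs, and $\err$ is continuous. This proves
\eqref{eq:main1}.

Finally, take a deterministic $q^1$ that attains the infimum in
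\eqref{eq:main2} within a factor of two. Apply Proposition~\ref{prop:fixed} to
$q^0$ and $q^1$, which costs probability $2\delta/3$, and substitute into
\eqref{eq:main1}.
\end{proof}

\begin{remark}
\textbf{Interpretation of Theorem~\ref{thm:main}.}
Since $R\le R_{\rm old}$, the first term of \eqref{eq:main2} contains
\cite[Theorem 1]{xin22} up to a universal constant. The second term applies
however poor the proposed weights are. Taking $q=0$ in it gives
$\err(\tilde q)\le CR(0)$, the rate for true data alone. Inequality
\eqref{eq:main1} compares realized errors. It therefore also captures effects
that $R$ ignores, such as model differences that cancel over time. Any future
error bound for $\Theta(q)$ can be substituted into it.
\end{remark}

We next allow any $N_r\ge1$. Define
\[
\Lambda=\max_{\|a\|=1}\big\|\mathrm{Cov}(a^*\bar z_0,\dots,a^*\bar z_{T-1})\big\|,
\qquad\mu=\lmin\Big(\frac1T\sum_k\bar\Sigma_k\Big),\qquad
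\kappa=\Lambda/\mu\ge1.
\]
These quantities involve only the true system. For unit variances, unrolling
the dynamics gives $\kappa\le(1+(1+\|\bar B\|)\sum_k\|\bar A^k\|)^2$, a bound
with no explicit dependence on $d$.

Fix $s\le\bar s$ and omit the user's proposal $q^0$ from the definition of
$\mathcal Q_s$. Let $\check Z,\check X,\check W$ collect all validation
samples. Put
\[
J_s(q)=\big|(\Theta(q)\check Z-\check X)\check Z^*\big|_s,
\]
and let $\tilde q_s$ be the first element of $\mathcal Q_s$ with
$J_s(\tilde q_s)\le\inf_{\mathcal Q_s}J_s+\sigma_{\bar w}\sigma_{\bar u}$.

\begin{theorem}\label{thm:few}
There is a universal constant $C_1$ such that the following holds. Let
$N_p\ge N_0$ and $N_rT\ge C_1\kappa^2(\psi(s)+\log\frac1\delta)$. With
probability at least $1-3\delta$,
\[
\err(\tilde q_s)\le7\kappa\inf_{s(q)\le s}\err(q)+C\sqrt\kappa\,\rho(s)
\le C\kappa\inf_{q\ne0,\ s(q)\le s}R_{\rm aux}(q)+C\sqrt\kappa\,\rho(s).
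\]
\end{theorem}
\begin{proof}
Put $K=\lceil N_r/2\rceil T$, $\ell=\psi(s)+\log(1/\delta)$ and
$\check S=\check Z\check Z^*$. Then
$K\mu I\preceq\mathbb E\check S\preceq K\Lambda I$. Condition on the training
data. Choose $q^1\in\mathcal Q_s$ with
$\err(q^1)\le\inf_{s(q)\le s}\err(q)+\rho(s)/\kappa$, and let
$E=\Theta(q^1)-\Theta$.

For vectors $a,b$ of norm at most one, $\check Z^*b/\sqrt\Lambda$ and
$\check W^*a/\sigma_{\bar w}$ have covariances $\preceq I_K$, and all such
vectors are jointly Gaussian. Also $\mathbb E\check W\check Z^*=0$. By
Lemma~\ref{lem:gauss}(c), each of the matrices
\[
\frac{\check S-\mathbb E\check S}{\Lambda},\qquad
\frac{E(\check S-\mathbb E\check S)}{\Lambda\|E\|},\qquad
\frac{\check W\check Z^*}{\sigma_{\bar w}\sqrt\Lambda}
\]
satisfies the hypothesis of Lemma~\ref{lem:chain} with $\alpha=4\sqrt K$ and
$\beta=4$. (Omit the second if $E=0$.) Apply that lemma on
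$\mathcal V_s\times\mathcal V_s$ to the first matrix, and on
$\mathcal U_s\times\mathcal V_s$ to the others. With probability at least
$1-\delta$, all three suprema are at most $C\sqrt{K\ell}$. For large $C_1$
this is at most $K/(2\kappa)$. Since
$(\Theta(q^1)\check Z-\check X)\check Z^*=E\check S-\check W\check Z^*$, we get
\[
v^*\check Sv\ge\tfrac12K\mu\quad(v\in\mathcal V_s),\qquad
J_s(q^1)\le\tfrac32K\Lambda\|E\|+C\sigma_{\bar w}\sqrt{\Lambda K\ell}.
\]
If $D=\Theta(\tilde q_s)-\Theta(q^1)$ is nonzero, its pair
$(u,v)\in\mathcal F_s$ satisfies $u^*D\check Sv=\|D\|v^*\check Sv$. Therefore
\[
\tfrac12K\mu\|D\|\le J_s(\tilde q_s)+J_s(q^1)
\le2J_s(q^1)+\sigma_{\bar w}\sigma_{\bar u}.
\]
Using $\sigma_{\bar u}^2\le\Lambda$ and $K\mu\ge\lmin(\bar\Gamma)/2$, we obtain
$\|D\|\le6\kappa\|E\|+C\sqrt\kappa\rho(s)$. This gives the first inequality.

For the second, fix $q\ne0$ attaining the infimum of $R_{\rm aux}$ within a
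factor of two. As $t\to\infty$, $\Theta(tq)$ converges to the estimate that
uses no true rollouts. Propositions~\ref{prop:gram} and~\ref{prop:fixed} bound
its error by $CR_{\rm aux}(q)$ with probability at least $1-4\delta/3$.
\end{proof}

Finally, we show that no estimator, of any form, can pay less than $\rho(s)$.

\begin{theorem}\label{thm:lower}
Let $p\le n$, $7\le s\le\bar s$, $N_r,N_p\ge1$ and $\epsilon>0$. There are one
auxiliary system and a finite family of true systems with the following
properties.
\begin{enumerate}
\item[(a)] For each true system in the family there is a $q\ne0$ with
$s(q)\le s$ and $\max\{R(q),R_{\rm aux}(q)\}\le\epsilon$.
\item[(b)] For every estimator $\tilde A$, even one that knows the auxiliary
system and all variances, some member of the family has
$\Pr(\|\tilde A-\bar A\|\ge c\rho(s))\ge\delta$.
\item[(c)] If $N_rT\ge\psi(s)+\log\frac1\delta$, then every member has
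$\kappa\le4$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the true systems.} Let
\[
r=\Big\lfloor\frac{s-3}4\Big\rfloor,\quad
M_1=\Big\lfloor\frac{n-1}r\Big\rfloor,\quad
M_2=\min\Big\{2^{M_1},\Big\lfloor\frac{T-2}{2r}\Big\rfloor\Big\},\quad
M=\max\{M_1,M_2\}.
\]
Then $r\ge s/10$, $M_1,M_2\ge2$, and $d\le2n\le2(M_1+1)r\le3M_1r$. We claim
\begin{equation}\label{eq:count}
\psi(s)/60\le r\log M\le\psi(s).
\end{equation}
The upper bound follows from $M\le2^{M_1}$, $M\le(d+T)/r$ and $r\le s$. If
$M=2^{M_1}$, then $r\log M\ge(d\log2)/3$. Otherwise
$M\ge\lfloor(T-2)/(2r)\rfloor$, so $T\le4Mr$. Then
$e(d+T)/s\le7eM\le M^6$, which proves the lower bound.

Choose $r$ disjoint blocks of $M_1$ coordinates from $\{2,\dots,n\}$. In each
block $b$, choose vectors $c_{b,1},\dots,c_{b,M}$ of norm at most one and with
pairwise distances at least $1/2$. If $M=M_1$, take the coordinate vectors.
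Otherwise they exist by a volume comparison, since $M\le2^{M_1}$. Define
$\eta>0$ by
\[
N_rTr\eta^2=\mathcal I:=
\begin{cases}
\frac1{16}r\log M&\text{if }r\log M\ge16\log\frac1\delta,\\[2pt]
\frac16\log\frac1\delta&\text{otherwise.}
\end{cases}
\]
By \eqref{eq:count}, $\mathcal I/(\psi(s)+\log\frac1\delta)\in[c,1]$. For
$j\in\{1,\dots,M\}^r$, the $j$th true system has unit variances and
\[
\bar A=\mathbf e_1\theta_j^*,\qquad\bar B=0,\qquad
\theta_j=\eta\sum_bc_{b,j_b}.
\]
Here $\mu=1$ and $\lmin(\bar\Gamma)=N_rT$. Since $\bar A^2=0$, we have
$\Lambda\le(1+\|\theta_j\|)^2$. As $\|\theta_j\|^2\le\mathcal I/(N_rT)$, this
proves (c).

\emph{Step 2: the auxiliary system.} We first construct at most $T/2$ pairs
$(G_a,\vartheta_a)$, $a=0,1,\dots$, with $G_a\succeq0$ and
$\vartheta_a\in\R^n$. They do not depend on $j$. For each $j$ there will be
$\gamma>0$ and weights $\omega_a\ge0$, at most $2r+1$ of them nonzero, with
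\begin{equation}\label{eq:sources}
\sum_a\omega_aG_a\succeq\gamma I_n,\qquad\sum_a\omega_a\ge\gamma,\qquad
\sum_a\omega_a(\vartheta_a-\theta_j)^*G_a(\vartheta_a-\theta_j)\le\gamma\epsilon^2/4.
\end{equation}
Let $\Pi_0$ project onto the coordinates outside the blocks.

Suppose that $M>M_1$. Use the pair $(\Pi_0,0)$ and, for each $(b,i)$, the
projector onto block $b$ paired with $\eta c_{b,i}$. There are
$rM+1\le T/2$ pairs. Unit weights on the first pair and on the pairs $(b,j_b)$
give \eqref{eq:sources} with $\gamma=1$, the last sum being zero.

Suppose that $M=M_1$. Let $\beta>1$ and $\mathbf 1_b=\sum_ic_{b,i}$. Use the
following $2r+1\le T/2$ pairs and weights:
\begin{align*}
G_0&=\Pi_0+\sum_b\mathbf 1_b\mathbf 1_b^*,&
\vartheta_0&=\eta\sum_bc_{b,1},&\omega_0&=\beta,\\
G_{b,\pm}&=\sum_i\beta^{\pm i}c_{b,i}c_{b,i}^*,&
\vartheta_{b,\pm}&=0,&\omega_{b,\pm}&=\beta^{\mp j_b}.
\end{align*}
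Since $G_0(\vartheta_0-\theta_j)=0$, the last sum in \eqref{eq:sources} equals
$2r\eta^2$. Since $\beta^{i-j_b}+\beta^{j_b-i}\ge\beta$ for $i\ne j_b$,
\[
\sum_a\omega_aG_a\succeq
\beta\Big(G_0+\sum_b\sum_{i\ne j_b}c_{b,i}c_{b,i}^*\Big).
\]
The matrix in parentheses does not depend on $\beta$. It is positive definite,
because a null vector vanishes off the coordinates $(b,j_b)$ and sums to zero
in each block. So \eqref{eq:sources} holds for all $j$, with $\gamma$
proportional to $\beta$, once $\beta$ is large.

We now realize these pairs by a system. Take $\hat B_k=0$,
$\sigma_{\hat x}=\sigma_{\hat w}=1$ and $\sigma_{\hat u}=g$. Writing
$\Omega_k\succ0$ for the covariance of $\hat x_k$, define recursively
\[
\hat A_{2a}=gG_a^{1/2}\Omega_{2a}^{-1/2},\qquad
\hat A_{2a+1}=\mathbf e_1\vartheta_a^*,
\]
and set any remaining $\hat A_k$ to zero. Then $\Omega_{2a+1}=g^2G_a+I_n$. Put
$q_{2a+1}=\omega_a$ and set all other weights to zero, so that
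$s(q)\le4r+3\le s$. Whether or not $\bar\Gamma$ is included, we have
$\lambda(q)\ge N_pg^2\gamma$ and $\nu(q)\le\max\{1,\max_a\omega_a\}$. Also
\[
\Big\|\sum_kq_k\delta_{\Theta_k}\hat\Gamma_k\delta_{\Theta_k}^*\Big\|
\le N_pg^2\gamma\epsilon^2/4+N_p\sum_a\omega_a\|\vartheta_a-\theta_j\|^2.
\]
As $g\to\infty$, the upper limits of $R(q)$ and $R_{\rm aux}(q)$ are thus at
most $\epsilon/2$. There are finitely many $j$, so one large $g$ gives (a).

\emph{Step 3: testing.} The law of the auxiliary data does not depend on $j$.
Coordinates $2,\dots,n$ of $\bar x_k$ are standard Gaussian. Hence, for
$\theta,\theta'$ supported on these coordinates, the Kullback--Leibler
divergence between the corresponding data laws is
$\frac12N_rT\|\theta-\theta'\|^2$.

Say that the estimator succeeds if
$\|\tilde A^*\mathbf e_1-\theta_j\|<\eta\sqrt r/8$. This radius is at least
$c\rho(s)$, so failure implies the event in (b). If $j$ and $j'$ differ in $h$
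entries, then $\|\theta_j-\theta_{j'}\|^2\ge\eta^2h/4$. So one output can
succeed for both only if $h<r/4$.

Suppose that $r\log M\ge16\log(1/\delta)$, and draw $j$ uniformly. By Markov's
inequality for $M^{\mathrm{Bin}(r,1/M)}$, any fixed output succeeds with
probability at most
\[
\Pr\big(\mathrm{Bin}(r,1/M)\ge3r/4\big)\le(2-1/M)^rM^{-3r/4}\le M^{-r/8}=:p_0.
\]
Comparison with $\theta=0$ shows that the mutual information between $j$ and
the data is at most $\mathcal I/2$. The distance-based Fano inequality
\cite{duchi} bounds the success probability by the mutual information plus
$\log2$, divided by $\log(1/p_0)$. This ratio is at most
$\frac14+\frac{8\log2}{r\log M}<\frac12$, which gives (b).

Otherwise, consider $j=(1,\dots,1)$ and $j'=(2,\dots,2)$. Their success events
are disjoint, and their divergence $\mathrm{KL}$ is at most $2\mathcal I$. By
the Bretagnolle--Huber inequality \cite[Lemma 2.6]{tsybakovbook}, the two
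failure probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. One of them is
therefore at least $\frac14\delta^{1/3}\ge\delta$.
\end{proof}

\begin{remark}
\textbf{Interpretation of Theorem~\ref{thm:lower}.}
Since $\epsilon$ is arbitrary, enlarging the constant in front of $R(q)$ in
\eqref{eq:main2} cannot reduce the order of $\rho(s)$. By (c), the same holds
for Theorem~\ref{thm:few} when $\kappa$ is bounded. Learning all $T$ weights
is thus as hard as estimating order $T\log(1+d/T)$ parameters. The logarithm
arises because the ratio of two weights can single out one of $M_1$ directions.

For $T\ge d$ we have $\rho(\bar s)=R(0)$. In that range, no way of choosing
unrestricted weights, including the cross-validation suggested in
\cite{xin22}, can always beat the rate for true data alone, even when nearly
perfect weights exist. The theorem is a worst case statement, and its
auxiliary system has large gains. Restricted classes of auxiliary systems may
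have a smaller price.
\end{remark}

\section{Scenarios for System Identification with Learned Weights}

We illustrate the bounds analytically. Fix $\delta$, take unit variances, and
suppose that all $\bar\Sigma_k$ and $\hat\Sigma_k$ are $\preceq CI_d$. Suppose
that $\|\delta_{\Theta_k}\|\le\epsilon$ on an unknown set $\mathcal T$ of at
least $T/2$ time steps. If $q$ is the indicator of $\mathcal T$, then
\[
R(q)\le C\Big(\sqrt{\frac{d}{(N_r+N_p)T}}+\epsilon\Big).
\]
In contrast, $R_{\rm old}(q)\ge c\sqrt{d\log(9T)/(N_r+N_p)}$ for every $q$, and
the rate for true data alone is $\sqrt{d/(N_rT)}$.

\subsection{Scenario 1: The useful steps form an unknown interval}
This describes a simulator that is accurate during one phase of each rollout.
Here $s(q)\le3$, and Theorem~\ref{thm:main} adds only
$C\sqrt{\log(d+T)/(N_rT)}$ to the bound above.

\subsection{Scenario 2: The useful steps are arbitrary}
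This describes intermittent faults. Theorem~\ref{thm:main} adds
$C\sqrt{\log(1+d/T)/N_r}$. This is of smaller order than the rate for true
data alone exactly when $T/d\to0$.

\subsection{Scenario 3: There is only one true rollout}
Let $N_r=1$ and $N_p\ge N_0$, let $\kappa$ be bounded, and let $\mathcal T$ be
an interval. Once $T\ge C\log(d+T)$, Theorem~\ref{thm:few} gives an error of at
most
\[
C\Big(\sqrt{\frac d{N_pT}}+\epsilon+\sqrt{\frac{\log(d+T)}T}\Big).
\]
This can be small even when $T<d$. In that case the true data do not determine
a least squares estimate, and Theorem 1 of neither \cite{xin22} nor
\cite{xin23} applies.

\section{Conclusion and future work}

We sharpened the error bound of \cite{xin22} and extended it to weights chosen
from the data. For $p\le n$ and $s\ge7$, we determined the worst case price of
this choice up to universal constants. Our selection rules optimize nonconvex
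criteria over infinite sets, and we do not claim that they can be computed
efficiently. Finding a polynomial time rule with the same guarantee remains
open, as do the optimal dependence on $\kappa$ in Theorem~\ref{thm:few} and the
price of learning matrix-valued weights.

\end{document}
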